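\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\quo}{\operatorname{quo}}
\newcommand{\eps}{\varepsilon}

\title{The price of internal stability: counting the exponential actions needed to apply $\varphi$-functions of the discrete Laplacian to many vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadrature with scaling and modified squaring computes $\varphi_p(A)b$ with about $p\log_2\alpha$ products by matrices $e^{tA}$, where $\alpha=\|A\|_2$. We study how far this count can be lowered when $A$ is the discrete Laplacian and $K$ vectors are treated together. We allow every scheme built from such products with $t\ge0$ and from free linear combinations whose coefficients do not depend on the vectors. Stability is measured by the internal amplification factor $M$ on the left half-plane. The results are asymptotic in $\alpha$, with $p$ fixed.

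If the tolerance $\eps$ satisfies $\log(\alpha M)\ll\log(1/\eps)\ll\log^2\alpha$, then $(1-o(1))K\log_2\alpha$ products are necessary, uniformly in $K$. For $\varphi_1$, it is then optimal, including the constant, to apply modified squaring to each vector separately. This fails without stability: we construct a scheme that needs $O(1)$ products per vector once $K\ge\log^2\alpha$. We also determine the trade-off between the two extremes. For $\eps$ a fixed negative power of $\alpha$, $M=\alpha^\mu$ with $2\le\mu\le\alpha$, and $K$ large, the optimal number of products per vector is of order $1+(\log\alpha)/\mu$, up to powers of $\log\mu$.
\end{abstract}

\section{Introduction}

Exponential integrators \cite{HO} spend most of their time applying $\varphi$-functions of one matrix $A$ to many vectors. If $A$ is a Kronecker sum, then $e^{tA}$ is a Kronecker product of small matrices. Once these are available, the cost of the \emph{exponential action} $u\mapsto e^{tA}u$ does not depend on $t$ or on $\alpha=\|A\|_2$ \cite{CCEOZ}. It is therefore natural to build the $\varphi$-functions from exponential actions.

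Croci and Mu\~noz-Matute \cite{CM} do this by applying a quadrature rule to $2^{-l}A$ and undoing the scaling with the modified squaring formula of \cite{SW}. Caliari, Cassini and Zivcovich \cite{CCZ} developed a closely related method, which also handles linear combinations of $\varphi$-functions. For $\varphi_1(A)b,\dots,\varphi_p(A)b$, both methods use one action per node and $p$ actions for each of the $l\approx\log_2\alpha$ squarings. The quadrature converges supergeometrically, so the squarings dominate on fine meshes. They are repeated for every new vector. The parameter selection in \cite{CM,CCZ} minimizes the cost within this family of methods. It leaves open whether the squarings are necessary, and whether different vectors can share them.

To our knowledge, the available lower bounds answer neither question. Bounds for products by $A$, such as \cite{DEM}, concern a different operation. One can use the fact that $m$ actions produce an operator of Kronecker rank at most $2^m$. For the heat equation, however, exponential sums approximate $\varphi_1(A)$ to accuracy $\eps$ with rank $O(\log^2(1/\eps))$ \cite{BH}. That argument therefore cannot give more than order $\log\log(1/\eps)$. Moreover, a bound for one input need not multiply over $K$ inputs, as is well known for Boolean circuits \cite{Uh}.

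We show that the answer depends on the factor $M$ by which a scheme may amplify its data and its internal errors. Our schemes consist of actions with $t\ge0$ and of linear combinations with coefficients independent of the vectors. Only the actions are counted, and $M$ is measured on the left half-plane. For the discrete Laplacian, fixed $p$ and $\alpha\to\infty$, we prove the following.
\begin{itemize}
\item If $\log(\alpha M)\ll\log(1/\eps)\ll\log^2\alpha$, then $K$ vectors require $(1-o(1))K\log_2\alpha$ actions, uniformly in $K$. The method of \cite{CM} has $M=O(\log\alpha)$ in this regime. It attains the bound for $p=1$ and is within a factor $p+o(1)$ of it in general.
\item The stability hypothesis cannot be removed. We give an explicit scheme that treats a block of order $\log^2(\alpha/\eps)$ vectors with at most $8p$ actions per vector.
\item Let $\eps=\alpha^{-\gamma}$ with $\gamma>0$ fixed, and let $M=\alpha^\mu$ with $2\le\mu\le\alpha$. For large $K$, the optimal number of actions per vector lies between constant multiples of
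\[
1+\frac{\log\alpha}{\mu\log\mu}\qquad\text{and}\qquad 1+\frac{\log\alpha\,\log^3\mu}{\mu}.
\]
\end{itemize}

The idea that stability can force a higher operation count goes back to Miller \cite{Mi}. Determinants were used against algorithms with bounded coefficients by Morgenstern \cite{Mo}. Here we use the determinant of a truncated scheme as an entire function of the spectral variable. Our construction combines the reduction of several vectors to one by Horner's rule (compare \cite{NW}), Graeffe's iteration (as in \cite{BM}), and Paterson--Stockmeyer evaluation \cite{PS}. Its faster version adapts the amortization of Potechin \cite{Po} and the interpolation of multilinear polynomials of Cook and Mertz \cite{CoMe}.

Section~\ref{sec:back} defines the schemes. Section~\ref{sec:low} proves the lower bounds and Section~\ref{sec:alg} gives the construction. Section~\ref{sec:heat} combines them for the heat equation, and Section~\ref{sec:concl} lists what remains open.

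\section{Background}\label{sec:back}

Unmarked norms are Euclidean or spectral, and unmarked logarithms are natural. We write $L=\log\alpha$ and $x_+=\max(x,0)$.

\subsection{$\varphi$-functions and modified squaring}
For $p\ge1$ we have
\begin{equation}\label{eq:phi}
\varphi_p(z)=\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}e^{tz}\,dt,
\qquad
\Pi(z)+z^p\varphi_p(z)=e^z,\quad\text{where}\quad \Pi(z)=\sum_{j<p}\frac{z^j}{j!}.
\end{equation}
The modified squaring formula \cite{SW} is
\begin{equation}\label{eq:sq}
\varphi_j(2z)=2^{-j}\Big(e^z\varphi_j(z)+\sum_{i=1}^j\frac{\varphi_i(z)}{(j-i)!}\Big).
\end{equation}

\subsection{The discrete Laplacian}
Fix a dimension $d\ge1$ and a time step $\tau>0$. Our model matrix is the $d$-fold Kronecker sum
\begin{equation}\label{eq:lap}
A=\tau(\Delta\oplus\dots\oplus\Delta),\qquad \Delta=n_x^2\operatorname{tridiag}(1,-2,1)\in\mathbb R^{(n_x-1)\times(n_x-1)}.
\end{equation}
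For $d=3$ and $\tau=1/8$, it is the argument of the $\varphi$-functions in Problem~1 of \cite{CM}.

We call a matrix \emph{$(\alpha,\kappa)$-dense} if every closed subinterval of $[0,\sqrt\alpha]$ of length $\kappa$ contains a number $\omega$ such that $-\omega^2$ is an eigenvalue. This property persists when $\alpha$ is decreased. The matrix \eqref{eq:lap} has the eigenvalues $-\omega_j^2$ with $\omega_j=2n_x\sqrt{d\tau}\sin(j\pi/2n_x)$ for $1\le j<n_x$, and $\omega_{n_x-1}^2=\|A\|$. Hence it is $(\|A\|,\pi\sqrt{d\tau})$-dense.

\subsection{Schemes and internal amplification}
A \emph{scheme} with $m$ actions maps vectors $b=(b_1,\dots,b_K)$ to vectors $v=(v_1,\dots,v_K)$ by
\begin{equation}\label{eq:scheme}
u=\mathsf Bb+\mathsf Ry,\qquad y_j=e^{t_jA}u_j\quad(1\le j\le m),\qquad v=\mathsf Db+\mathsf Cy.
\end{equation}
The complex matrices $\mathsf B,\mathsf R,\mathsf C,\mathsf D$ form linear combinations of whole vectors. The matrix $\mathsf R$ is strictly lower triangular when the actions are listed in order of execution. We number them instead so that
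\[
0\le t_1\le\dots\le t_m,\qquad\text{and put } t_j=\infty\text{ for }j>m.
\]
The times and coefficients may depend on $A$, but not on $b$. The scheme has \emph{error at most $\eps$ at $A$} if
\[
\sum_i\|v_i-\varphi_p(A)b_i\|^2\le\eps^2\sum_i\|b_i\|^2\qquad\text{for all }b.
\]

Now replace $A$ by a scalar $z$ and perturb each action, so that $y=Zu+e$ with $Z=\operatorname{diag}(e^{t_jz})$ and $e\in\mathbb C^m$. This defines a linear map $H(z):(b,e)\mapsto(v,u)$. For $M\ge1$, the scheme has \emph{amplification at most $M$} if
\begin{equation}\label{eq:amp}
\|H(z)\|\le M\qquad\text{whenever }\re z\le0.
\end{equation}
This is a version of the internal amplification factor of Runge--Kutta methods \cite{KLP} that also controls the intermediate vectors. For $e=0$ we get $v=F(z)b$, where
\begin{equation}\label{eq:F}
F(z)=\mathsf D+\mathsf CZ(I-\mathsf RZ)^{-1}\mathsf B.
\end{equation}
Taking the $b_i$ to be multiples of one eigenvector shows that error at most $\eps$ implies $\|F(z)-\varphi_p(z)I\|\le\eps$ at every eigenvalue $z$ of $A$.

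The method of \cite{CM} with a fixed Gaussian rule is a scheme. We record its cost for a convenient choice of parameters.

\begin{proposition}\label{prop:base}
Let $A$ be Hermitian with spectrum in $[-\alpha,0]$, where $\alpha\ge1$, and let $0<\eps<1$. Put $n=\max(p,\lceil\sqrt{\log_2(1/\eps)}\,\rceil)$ and $l=\lceil\log_2\alpha\rceil+n$. Gaussian quadrature with $n+1$ nodes followed by $l$ squarings has error at most $\eps$. It uses $m_0=n+1+lp$ actions per vector and has amplification at most $m_0+1$, for every $K$.
\end{proposition}
\begin{proof}
A scaled eigenvalue $z$ lies in $[-2^{-n},0]$. For each $\varphi_j$ with $j\le p$, the rule is exact if $e^{tz}$ is replaced by its Taylor polynomial of degree $n$. The quadrature error is therefore at most $2|z|^{n+1}/(n+1)!\le2^{-n^2}\le\eps$.

In the quadrature sums and in \eqref{eq:sq}, the coefficients are nonnegative and add up to at most one. Thus squaring does not increase the largest error, and every entry of $H(z)$ has modulus at most one for $\re z\le0$. Finally, $H$ is a direct sum of $K$ blocks of order $m_0+1$.
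\end{proof}

\section{Lower bounds}\label{sec:low}

\begin{theorem}\label{thm:low}
Fix $p\ge1$ and $\kappa>0$. There are constants $c,C>0$, depending only on $p$ and $\kappa$, with the following property. Let $\alpha\ge C$, let $A$ be $(\alpha,\kappa)$-dense, and let
\[
e^{-L^2}\le\eps\le\alpha^{-p-1},\qquad M\ge1,\qquad \lambda=\frac{\log(\alpha M)}{\log(1/\eps)}.
\]
If a scheme for $K\ge1$ vectors has error at most $\eps$ at $A$ and amplification at most $M$, then its number of actions satisfies
\begin{align}
m&\ge cK\Big(1+\frac{L}{(1+\lambda)\log(2+\lambda)}\Big),\label{eq:lowA}\\
m&\ge K\big((1-C\lambda^{1/3})\log_2\alpha-C\log L\big).\label{eq:lowB}
\end{align}
\end{theorem}

The plan is to keep only the $k$ shortest actions and to form a determinant that equals one at $z=0$. To the right of the origin, it grows at a rate of at most $t_1+\dots+t_k$. To the left, accuracy and stability force it to decay at the rate $t_{k+1}+\dots+t_{k+K}$, because each missing action can repair only one of the $K$ directions. For small $\lambda$, subharmonicity prevents the second rate from being much larger than the first. So $K$ further actions can at most roughly double the total time.

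\subsection{Preliminary estimates}
Throughout this section $\alpha$ is large in terms of $p$ and $\kappa$, and implied constants depend only on these two numbers.

We first show that $m\ge K$. Otherwise there is a unit vector $w$ with $w^*\mathsf C=0$, and $w^*F(z)w$ is constant. The values of $\varphi_p$ at any two eigenvalues then differ by at most $2\eps$. But there is an eigenvalue in $[-\kappa^2,0]$, where $\varphi_p\ge e^{-\kappa^2}/p!$, and one in $[-\alpha,-\alpha/2]$, where $\varphi_p\le2/\alpha$. This is a contradiction.

The theorem follows if $\lambda>L$. From now on we assume $\lambda\le L$, so that $\log M\le L^3$. Put
\begin{equation}\label{eq:par}
a=\log(4M^2\alpha^p),\qquad \beta=\log\frac1{6\alpha^p\eps},\qquad \eta=\frac a\beta .
\end{equation}
Since $\beta\ge\log(1/\eps)/(p+1)-\log6$, we have $a,\beta\ge1$, $\eta=O(\lambda)$ and $a+\beta=O(L^3)$.

The next lemma passes from the eigenvalues to an interval. It uses Markov's inequality in the manner of \cite{EZ}.

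\begin{lemma}\label{lem:cont}
For $L^{13}\le x\le\alpha/2$ we have $\|F(-x)-\varphi_p(-x)I\|\le4\eps$.
\end{lemma}
\begin{proof}
The function $G=F-\varphi_pI$ has norm at most $2M$ on $|z+x|\le x$. Let $P$ be its Taylor polynomial at $-x$ of degree $\nu=\lceil\log_2(2M/\eps)\rceil\le2L^3$. Cauchy's estimates give $\|G-P\|\le2M2^{-\nu}\le\eps$ on $J=[-3x/2,-x/2]$. Hence $\|P\|\le2\eps$ at the eigenvalues in $J$. By density, each point of $J$ is within $3\kappa\sqrt x$ of such an eigenvalue. Markov's inequality $\max_J\|P'\|\le(2\nu^2/x)\max_J\|P\|$ now gives
\[
\max_J\|P\|\le2\eps+\frac{6\kappa\nu^2}{\sqrt x}\max_J\|P\|\le2\eps+\frac12\max_J\|P\|.
\]
The claim follows because $G(-x)=P(-x)$.
\end{proof}

We also need two inequalities for subharmonic functions. See \cite{Ra} for the maximum principle, the submean inequality and the two-constants theorem.

\begin{lemma}\label{lem:pot}
Let $\psi$ be subharmonic near the disc $|z|\le R$, with $\psi(0)=0$.
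\begin{enumerate}[label=(\roman*)]
\item Let $U,V\ge0$ and $0<\xi<R$. If $\psi\le U$ on the disc and $\psi\le-V$ on $[-R,-\xi]$, then $V\le\frac4\pi(U+V)\sqrt{\xi/R}$.
\item Let $U,t>0$ and $T\ge0$. If $\psi(z)\le U+T(\re z)_+$ on the disc and $\psi(-x)\le U-tx$ for $0\le x\le R$, then $t\le T+\sqrt{8\pi Ut/R}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A M\"obius map followed by a square root takes the disc slit along $[-R,-\xi]$ to the right half of the unit disc. It takes $0$ to $\sqrt{\xi/R}$. The harmonic measure of the circle at $0$ is therefore $\frac4\pi\arctan\sqrt{\xi/R}$, and the two-constants theorem gives the claim.

(ii) On the quarter disc $0\le\rho\le R$, $0\le\phi\le\pi/2$, consider the harmonic function
\[
h(\rho,\phi)=\rho\cos\phi-\frac{\rho^3}{R^2}\cos3\phi-\frac{2\rho^2}{R}\sin2\phi .
\]
It satisfies $h(\rho,0)\le\rho$, $h(\rho,\pi/2)=0$ and $h(R,\phi)=2R\sin2\phi\,(\sin\phi-1)\le0$. The maximum principle gives $\psi(-\rho e^{\pm i\phi})\le U-th(\rho,\phi)$. Moreover $\int_0^{\pi/2}h\,d\phi\ge\rho-2\rho^2/R$. The submean inequality on $|z|=\rho$ yields
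\[
0\le2\pi U+2T\rho-2t(\rho-2\rho^2/R),
\qquad\text{that is,}\qquad t-T\le\frac{\pi U}\rho+\frac{2t\rho}R.
\]
Take $\rho=\sqrt{\pi UR/(2t)}$. If this number exceeds $R$, then $\sqrt{8\pi Ut/R}>4t$ and the claim is trivial.
\end{proof}

\subsection{Truncated schemes}
For $0\le k\le m$, let $Z_k$ be $Z$ with the diagonal entries of index greater than $k$ set to zero. Let $F_k$ be given by \eqref{eq:F} with $Z_k$ in place of $Z$, and define
\[
E_k(z)=\Pi(z)I+z^pF_k(z),\qquad \psi_k(z)=\frac1K\log|\det E_k(z)|,\qquad T_k=\frac{t_1+\dots+t_k}K.
\]
The matrix $\mathsf RZ_k$ is nilpotent, so $E_k$ is entire. As $E_k(0)=I$, the function $\psi_k$ is subharmonic and $\psi_k(0)=0$. We write $\sigma_1\ge\dots\ge\sigma_K$ for singular values.

\begin{lemma}\label{lem:trunc}
Let $0\le k\le m$.
\begin{enumerate}[label=(\roman*)]
\item For finite $0<\theta\le t_{k+1}$, $0\le r\le K$ and $|z|\le\alpha$,
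\[
\sum_{i=1}^r\log\sigma_i(E_k(z))\le ra+KT_k(\re z+a/\theta)_+ .
\]
\item For $1\le i\le K$ and $L^{13}\le x\le\alpha/2$ with $t_{k+i}x\ge a$,
\[
\log\sigma_i(E_k(-x))\le\max(-\beta,\ a-t_{k+i}x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The truncated scheme is the full scheme with the perturbation $e=-(Z-Z_k)u$. Let $\re z<0$ and suppose that $\delta=e^{t_{k+1}\re z}\le e^{-a}$. Then $\|e\|\le\delta\|u\|$ and $M\delta\le1/2$. By \eqref{eq:amp}, $\|u\|\le M\|b\|+\|u\|/2$, so $\|u\|\le2M\|b\|$. A second use of \eqref{eq:amp} gives
\begin{equation}\label{eq:cut}
\|F_k(z)-F(z)\|\le2M^2e^{t_{k+1}\re z}\le M\qquad\text{if }t_{k+1}\re z\le-a.
\end{equation}

(i) Let $r\ge1$ and fix $z_0$ with $|z_0|\le\alpha$. Let $X$ and $Y$ hold the first $r$ left and right singular vectors of $E_k(z_0)$. Since $\det(I-\mathsf RZ_k)=1$,
\[
g(z):=\det\big(X^*(\Pi(z_0)I+z_0^pF_k(z))Y\big)
=\det\begin{pmatrix}X^*(\Pi(z_0)I+z_0^p\mathsf D)Y& z_0^pX^*\mathsf CZ_k\\ -\mathsf BY& I-\mathsf RZ_k\end{pmatrix}.
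\]
Each diagonal entry of $Z_k$ occurs in only one column. Hence $g$ is a finite linear combination of functions $e^{tz}$ with $0\le t\le KT_k$.

For $\re z\le-a/\theta$, \eqref{eq:cut} gives $\|F_k(z)\|\le2M$. As $|\Pi(z_0)|\le\alpha^p$, we get $|g(z)|\le(3M\alpha^p)^r\le e^{ra}$ there. On the half-plane $\re z\ge-a/\theta$, the function $e^{-KT_kz}g(z)$ is bounded. The maximum principle for bounded analytic functions gives $|g(z)|\le e^{ra+KT_k(\re z+a/\theta)}$ on that half-plane. Finally, $|g(z_0)|$ is the product of the $r$ largest singular values of $E_k(z_0)$.

(ii) Let $j=\min(k+i-1,m)$, so that $t_{j+1}=t_{k+i}$. The matrix
\[
F_j-F_k=\mathsf C(I-Z_j\mathsf R)^{-1}(Z_j-Z_k)(I-\mathsf RZ_k)^{-1}\mathsf B
\]
has rank at most $i-1$. Therefore $\sigma_i(E_k)\le\|E_j\|$. By \eqref{eq:phi} and Lemma~\ref{lem:cont}, $\|E_m(-x)\|\le e^{-x}+4x^p\eps\le3\alpha^p\eps$. Together with \eqref{eq:cut}, this gives
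\[
\|E_j(-x)\|\le3\alpha^p\eps+2M^2\alpha^pe^{-t_{k+i}x}=\tfrac12\big(e^{-\beta}+e^{a-t_{k+i}x}\big).\qedhere
\]
\end{proof}

\subsection{Growth of the total time}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $S_k=T_k+2(a+\beta)/\alpha$. Then $S_0\le L^4/\alpha$. We show that the scheme cannot end while $S_k\le L^{-15}$, and we bound the growth of $S_k$ in this range. To leave the range, $S_k$ must grow by a factor of at least $\alpha/L^{19}$.

\medskip\noindent\emph{Step 1: proof of \eqref{eq:lowA}.}
Let $\Lambda=1+\eta$, so that $a+\beta=\Lambda\beta$, and let $r=\lfloor K/(8\Lambda)\rfloor$. Take $k\le m$ with $S:=S_k\le L^{-15}$. We claim that
\begin{equation}\label{eq:claim}
t_{k+r+1}<\Theta:=144\Lambda^2S.
\end{equation}
Suppose not. Put $\theta=8\Lambda S\le\Theta$, and let $j\ge k$ be the least index with $t_{j+1}\ge\theta$. Then $j\le\min(k+r,m)$, and
\[
T_j\le T_k+r\theta/K\le2S,\qquad T_ja/\theta\le\beta/4.
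\]
Set $R=\Lambda\beta/S$ and $\xi=\Lambda\beta/\Theta$. We have $R\le\alpha/2$ because $S\ge S_0$. We have $\xi\ge L^{13}$ because $\Lambda=O(L)$ and $S\le L^{-15}$.

On $|z|\le R$, Lemma~\ref{lem:trunc}(i), applied to all $K$ singular values, gives
\[
\psi_j(z)\le a+2SR+\beta/4\le3\Lambda\beta+\beta/4.
\]
For $\xi\le x\le R$ and $i>r$ we have $t_{j+i}x\ge\Theta\xi=a+\beta$. We bound the first $r$ singular values by Lemma~\ref{lem:trunc}(i) and the others by Lemma~\ref{lem:trunc}(ii). This gives
\[
\psi_j(-x)\le\frac rKa+\frac\beta4-\Big(1-\frac rK\Big)\beta\le\frac\beta8+\frac\beta4-\beta\le-\frac\beta2.
\]
Now apply Lemma~\ref{lem:pot}(i) with $V=\beta/2$, $U+V\le4\Lambda\beta$ and $\sqrt{\xi/R}=1/(12\Lambda)$. We obtain $\beta/2\le4\beta/(3\pi)$, which is false. This proves \eqref{eq:claim}.

In particular $k+r+1\le m$. As $r+1\le K$, we also get $S_{k+r+1}\le145\Lambda^2S_k$. Iterating from $k=0$ gives
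\begin{equation}\label{eq:rounds}
m\ge(r+1)\,\frac{L-19\log L}{\log(145\Lambda^2)}.
\end{equation}
Since $r+1\ge K/(8\Lambda)$, $\Lambda=O(1+\lambda)$ and $m\ge K$, this proves \eqref{eq:lowA}.

\medskip\noindent\emph{Step 2: a bound for $K$ consecutive times.}
Let $j\le m$, $\Theta\ge S_0$ and $0<\theta\le\min(t_{j+1},\Theta,L^{-13})$. We claim that
\begin{equation}\label{eq:avg}
\bar t:=\frac1K\sum_{i=1}^K\min(t_{j+i},\Theta)\le T_j+\Theta\sqrt{16\pi\eta\,\Theta/\theta}.
\end{equation}
We may assume that $\bar t\ge T_j$. Put $R=\beta/\Theta\le\alpha/2$ and $U=a+\bar ta/\theta\le2a\Theta/\theta$. Lemma~\ref{lem:trunc}(i) gives $\psi_j(z)\le U+T_j(\re z)_+$ on $|z|\le R$. It also gives
\[
\psi_j(-x)\le a+\bar t\,(a/\theta-x)=U-\bar tx\qquad\text{for }0\le x\le\min(R,a/\theta).
\]
For $a/\theta\le x\le R$, Lemma~\ref{lem:trunc}(ii) applies to every $i$. Since $-\beta\le-\Theta x$, it yields $\log\sigma_i(E_j(-x))\le a-x\min(t_{j+i},\Theta)$. Thus $\psi_j(-x)\le U-\bar tx$ on all of $[0,R]$. Lemma~\ref{lem:pot}(ii) and $\bar t\le\Theta$ now give \eqref{eq:avg}.

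\medskip\noindent\emph{Step 3: proof of \eqref{eq:lowB}.}
We may assume that $\eta\le1/250$, since otherwise the right side of \eqref{eq:lowB} is negative for large $C$.

Let $j\le m$ and $S_j\le8L^{-15}$. If $t_{j+1}\ge2S_j$, then \eqref{eq:avg} with $\theta=\Theta=2S_j$ gives $2S_j\le S_j+2S_j\sqrt{16\pi\eta}<2S_j$. Hence $t_{j+1}<2S_j$, and so $j<m$ and $S_{j+1}\le(1+2/K)S_j$.

Now take $k\le m$ with $S:=S_k\le L^{-15}$. Since $(1+2/K)^K<8$, we can apply the last observation $K$ times. We find that $k+K\le m$ and $t_{k+K}\le16S$. Put $\Theta=16S$ and $\theta=\eta^{1/3}S$, and let $j\ge k$ be the least index with $t_{j+1}\ge\theta$.

If $j\ge k+K$, then $S_{k+K}\le S+\theta\le2S$. Otherwise $T_j\le S+\theta$, and $t_{k+i}\le\min(t_{j+i},\Theta)$ for $1\le i\le K$. In that case \eqref{eq:avg} gives
\[
S_{k+K}-S=\frac1K\sum_{i=1}^Kt_{k+i}\le S+\theta+256\sqrt\pi\,\eta^{1/3}S.
\]
In both cases $S_{k+K}\le(2+455\eta^{1/3})S_k$. Iterating from $k=0$, we conclude that
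\[
m\ge K\,\frac{L-19\log L}{\log(2+455\eta^{1/3})}.
\]
As $\eta=O(\lambda)$, this proves \eqref{eq:lowB}.
\end{proof}

\begin{remark}
For one vector and $\lambda\le L$, \eqref{eq:rounds} gives the stronger bound $m\ge cL/\log(2+\lambda)$. The savings by a factor close to $\lambda$ in the next section therefore require many vectors.
\end{remark}

\section{A block algorithm}\label{sec:alg}

We now show that $k$ vectors can share one squaring phase. We give each vector a slightly different approximation of $\varphi_p$. Interpolation then merges the vectors into one and separates the results at the end. The interpolation nodes are close together, so the amplification is large.

\begin{theorem}\label{thm:up}
Let $p,k\ge1$ be integers, $\alpha\ge1$ and $0<\eps\le1$. Put
\[
n=pk,\qquad l=\lceil\log_2((\alpha+p^2+1)/\eps)\rceil,\qquad s=\lceil\log_2(n+1)\rceil.
\]
There are schemes
\begin{enumerate}[label=(\roman*)]
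\item for $k$ vectors, with at most $4n+4l\sqrt n$ actions, and
\item for $ks^s$ vectors, with at most $(4n+12ls^3)s^s$ actions,
\end{enumerate}
that have error at most $\eps$ at every $A$ with $\|A\|\le\alpha$ and $\sup_{t\ge0}\|e^{tA}\|\le1$. Both have amplification at most $(k2^l)^{Cn}$, where $C$ is an absolute constant.
\end{theorem}

In this section implied constants are absolute. We write $\quo(f,g)$ for the quotient in polynomial division, and $\|f\|_1$ for the sum of the moduli of the coefficients of $f$.

To bound the amplification, we run a scheme on a scalar $z$ with $\re z\le0$ and perturbations $|e_j|\le1$. We say that a subroutine has \emph{growth} $\Gamma$ if, for every $S\ge1$, inputs of modulus at most $S$ lead to computed values of modulus at most $\Gamma S$.

\subsection{Polynomials in an exponential}
\begin{lemma}\label{lem:poly}
Let $W=e^{tA}$ with $t\ge0$, let $f$ have degree at most $n$, where $n\ge1$, and let $s=\lceil\log_2(n+1)\rceil$. Then $f(W)$ can be applied
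\begin{enumerate}[label=(\roman*)]
\item to one vector with at most $2\sqrt n$ actions;
\item to $s^s$ vectors with at most $6s^3$ actions per vector.
\end{enumerate}
In both cases the growth is at most $2^{O(n)}(1+\|f\|_1)$.
\end{lemma}
\begin{proof}
A product by any power of $W$ is a single action.

(i) This is the method of \cite{PS}. Let $h=\lfloor\sqrt n\rfloor+1$, compute $Wb,\dots,W^{h-1}b$, and apply Horner's rule in $W^h$. This takes at most $2(h-1)$ actions. All values are bounded by $(1+\|f\|_1)(S+n)+n$.

(ii) Expanding the exponents in binary gives $f(w)=P(w,w^2,\dots,w^{2^{s-1}})$, where $P$ has degree at most one in each of its $s$ variables. Put $\mathbf W=(W,W^2,\dots,W^{2^{s-1}})$. We regard the $s^s$ vectors as the coefficients of a polynomial $V(\zeta)$ in $\zeta=(\zeta_1,\dots,\zeta_s)$, of degree less than $s$ in each variable.

For each $j=1,\dots,s+1$, start from $V$ and perform three operations: substitute $\zeta-\mathbf W/j$ for $\zeta$, multiply by $P(j\zeta)$, and substitute $\zeta+\mathbf W/j$ for $\zeta$. The multiplication uses no actions. Since the powers of $W$ commute, the result is $P(j\zeta+\mathbf W)V(\zeta)$. This has degree at most $s$ in $j$, so
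\[
\sum_{j=1}^{s+1}(-1)^{j-1}\binom{s+1}jP(j\zeta+\mathbf W)V(\zeta)=P(\mathbf W)V(\zeta)=f(W)V(\zeta).
\]
The coefficients of this sum are the required vectors.

We make each substitution one variable at a time. For a univariate polynomial of degree at most $s$, repeated Horner division performs the shift in $s$ passes. In total these make $s(s+1)/2$ updates of the form $c_i\leftarrow c_i\pm j^{-1}W^{2^h}c_{i+1}$. For each variable there are at most $(s+1)^{s-1}$ univariate polynomials to shift. The $2(s+1)$ substitutions therefore use at most
\[
2(s+1)\cdot s\cdot(s+1)^{s-1}\cdot\frac{s(s+1)}2=s^2(s+1)^{s+1}\le6s^3s^s
\]
actions.

Each pass has growth at most $2s+1$, and at most $2s^2$ passes occur in succession. The multiplication and the final sum have growth at most $(s+1)^s(1+\|f\|_1)$ and $2^{s+1}$. The product of these factors is $2^{O(s^3)}(1+\|f\|_1)$, and $s^3=O(n)$.
\end{proof}

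\subsection{Sharing the squaring phase}
Put $N=2^l$ and $W=e^{A/N}$. For $1\le j\le k$, define
\[
\rho_j=1-\frac j{kN^2},\qquad q_j(w)=(w-\rho_j)^p,\qquad q=q_1\cdots q_k.
\]
Division with remainder gives
\[
w^N=q_jG_j+r_j=qQ+r,\qquad \deg r_j<p,\quad\deg r<n.
\]
Our approximation of $\varphi_p(A)b_j$ is $N^{-p}G_j(W)b_j$.

Let $\mathbf b(w)$ be the Hermite interpolant of degree less than $n$, with vector coefficients, such that $\mathbf b\equiv b_j\pmod{q_j}$ for all $j$. Write $\mathbf b=b_j+q_j\mathbf g_j$. Since $G_j=(q/q_j)Q+\quo(r,q_j)$, we have
\begin{equation}\label{eq:unpack}
G_jb_j=\frac q{q_j}\,Q\mathbf b+\quo(r,q_j)\,\mathbf b-(w^N-r_j)\,\mathbf g_j .
\end{equation}
The only expensive term is $Q\mathbf b$, and it does not depend on $j$. The vectors $\mathbf g_j(W)$ need no further actions, because
\begin{equation}\label{eq:g}
\mathbf g_j=\sum_{i=p}^{n-1}\binom{i-1}{p-1}\rho_j^{\,i-p}\quo(\mathbf b,w^i),
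\end{equation}
and the vectors $\quo(\mathbf b,w^i)(W)$ are the intermediate results of Horner's rule for $\mathbf b(W)$.

We apply $Q$ by Graeffe's iteration. For $0\le i\le l$, let
\[
q_i^\pm(w)=\prod_{j=1}^k\big(w\pm\rho_j^{2^i}\big)^p,\qquad Q_i=\quo\big(w^{2^{l-i}},q_i^-\big).
\]
Then $Q_0=Q$, $Q_l$ is a constant, and $q_{i+1}^-(w^2)=q_i^-(w)q_i^+(w)$. Hence $w^{2^{l-i}}-q_i^-(w)q_i^+(w)Q_{i+1}(w^2)$ has degree at most $2n-2$. Dividing by $q_i^-$ gives
\begin{equation}\label{eq:graeffe}
Q_i(w)=q_i^+(w)Q_{i+1}(w^2)+f_i(w),\qquad\deg f_i\le n.
\end{equation}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[h!]
\caption{Approximation of $\varphi_p(A)b_1,\dots,\varphi_p(A)b_k$ with one squaring phase.}\label{alg}
\begin{enumerate}[leftmargin=*,align=left]
\item[\textbf{Input:}] The matrix $A$, the vectors $b_1,\dots,b_k$, and the integers $p$ and $l$.
\begin{enumerate}[label=\arabic*)]
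\item Form the coefficients of $\mathbf b$. Compute $y=\mathbf b(W)$ by Horner's rule, and obtain all $\mathbf g_j(W)$ from \eqref{eq:g}.
\item Set $Y_l=Q_ly$. For $i=l-1,\dots,0$, compute $Y_i=q_i^+(W^{2^i})Y_{i+1}+f_i(W^{2^i})y$ by Lemma~\ref{lem:poly}.
\item Compute $W^iY_0$ and $W^iy$ for $1\le i\le n-p$.
\item For each $j$, set $v_j=N^{-p}\big[(q/q_j)(W)Y_0+\quo(r,q_j)(W)y-(W^N-r_j(W))\mathbf g_j(W)\big]$.
\end{enumerate}
\item[\textbf{Output:}] The vectors $v_j=N^{-p}G_j(W)b_j$ for $j=1,\dots,k$.
\end{enumerate}
\end{algorithm}

\subsection{Cost, error and amplification}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
By \eqref{eq:graeffe}, $Y_i=Q_i(W^{2^i})y$. By \eqref{eq:unpack}, the algorithm therefore has the stated output.

\medskip\noindent\emph{Cost.} Steps 1, 3 and 4 use at most $n-1$, $2(n-p)$ and $kp$ actions, which is at most $4n$ in total. Step 2 applies $2l$ polynomials of degree at most $n$. Lemma~\ref{lem:poly}(i) gives the count in (i). For (ii), we run the algorithm on $s^s$ groups of $k$ vectors. The polynomials in Step 2 are the same for all groups, so we apply them by Lemma~\ref{lem:poly}(ii).

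\medskip\noindent\emph{Error.} Expanding $w^N/q_j(w)$ at infinity gives
\[
N^{-p}G_j(W)=\frac1N\sum_{i=0}^{N-p}\gamma_i\,\rho_j^{N-p-i}\,e^{iA/N},\qquad
\gamma_i=\frac1{(p-1)!}\prod_{h=1}^{p-1}\Big(1-\frac{i+h}N\Big)_+ .
\]
Here $0\le\gamma_i\le1$, and $\gamma_i=0$ for $N-p<i<N$. For $0\le i<N$ and $i/N\le t\le(i+1)/N$ we have
\[
\Big|\gamma_i-\frac{(1-t)^{p-1}}{(p-1)!}\Big|\le\frac{p^2}N,\qquad \|e^{iA/N}-e^{tA}\|\le\frac\alpha N,\qquad 1-\rho_j^N\le\frac1N.
\]
Comparison with the integral in \eqref{eq:phi} gives $\|N^{-p}G_j(W)-\varphi_p(A)\|\le(\alpha+p^2+1)/N\le\eps$.

\medskip\noindent\emph{Amplification.} We first bound the coefficients. Clearly $\|q_i^\pm\|_1\le2^n$. The coefficients of $Q_i$ are complete homogeneous symmetric polynomials in $n$ numbers from $[0,1]$, so $\|Q_i\|_1\le\binom Nn\le N^n$. Likewise $\|G_j\|_1\le N^p$. The identities above then show that $f_i$, $r_j$ and $\quo(r,q_j)$ have coefficient norms $N^{O(n)}$.

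Next, $\mathbf b=\sum_j(q/q_j)P_jb_j$, where $P_j$ is the Taylor polynomial of $q_j/q$ at $\rho_j$ of degree $p-1$. Cauchy's estimates on $|w-\rho_j|=1/(2kN^2)$ bound its Taylor coefficients by $(2kN^2)^n$. Together with \eqref{eq:g}, these bounds show that Steps 1, 3 and 4 each have growth $(kN)^{O(n)}$.

Now take inputs of modulus at most one. Let $\Gamma_i\ge1$ bound all values computed up to and including $Y_i$. By Lemma~\ref{lem:poly}, we may take
\[
\Gamma_l=(kN)^{O(n)},\qquad \Gamma_i\le2^{O(n)}\Gamma_{i+1}+(kN)^{O(n)}.
\]
As $2^l=N$, we get $\Gamma_0\le(kN)^{O(n)}$. Hence $\|H(z)\|_\infty\le(kN)^{O(n)}$ for $\re z\le0$. Finally, $\|H\|\le\sqrt{K+m}\,\|H\|_\infty$, and $K+m\le l\,2^{O(n)}$ for both schemes.
\end{proof}

\begin{remark}
With $k=l^2$, scheme (i) uses at most $8p$ actions per vector. Its linear combinations amount to $O(n^2+nl)$ vector updates for the whole block. For fixed $p$, this is $O(\log^2(\alpha/\eps))$ updates per vector, whereas one action by dense factors for \eqref{eq:lap} costs as much as order $n_x$ updates. The purpose of the scheme is to show the limits of Theorem~\ref{thm:low}. We do not propose it for use in double precision.
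\end{remark}

\section{Optimal cost for the heat equation}\label{sec:heat}

Let $A$ be the matrix \eqref{eq:lap}, with $d$, $\tau$ and $p$ fixed, and let $\alpha=\|A\|\to\infty$. Denote by $m_p(K,\eps,M)$ the least number of actions in a scheme for $K$ vectors with error at most $\eps$ at $A$ and amplification at most $M$.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item Suppose that $M\ge L^2$, $\log(\alpha M)=o(\log(1/\eps))$ and $\log(1/\eps)=o(L^2)$. Then, uniformly in $K\ge1$,
\[
(1-o(1))K\log_2\alpha\le m_p(K,\eps,M)\le(p+o(1))K\log_2\alpha.
\]
In particular, $m_1(K,\eps,M)=(1+o(1))K\log_2\alpha$.
\item Fix $\gamma>0$. There are $c,C>0$ such that, for large $\alpha$ and $2\le\mu\le\alpha$,
\[
c\Big(1+\frac{L}{\mu\log\mu}\Big)\le\frac{m_p(K,\alpha^{-\gamma},\alpha^\mu)}K\le C\Big(1+\frac{L\log^3\mu}{\mu}\Big).
\]
The lower bound holds for all $K$. The upper bound holds for $K\ge\mu^{C\log\log(3\mu)}$.
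\item Fix $\gamma>0$. There is $C>0$ such that $m_p(K,\alpha^{-\gamma},e^{CL^3})\le CK$ for large $\alpha$ and all $K\ge L^2$.
\end{enumerate}
\end{theorem}

The squarings cannot be shared between time steps either, even if the source term is known in advance.

\begin{corollary}\label{cor:time}
Let $\eps$ and $M$ be as in Theorem~\ref{thm:main}(i). Consider the exponential Euler iterates $U_0=0$ and $U_i=e^AU_{i-1}+\varphi_1(A)b_i$. A scheme that maps $(b_1,\dots,b_K)$ to $(U_1,\dots,U_K)$, with error at most $\eps$ in operator norm and amplification at most $M$, uses at least $(1-o(1))K\log_2\alpha$ actions.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:time}]
In (i) we have $\lambda\to0$, and the lower bound is \eqref{eq:lowB}. Proposition~\ref{prop:base} gives the upper bound, since there $n=o(L)$ and the amplification is $O(L)$.

For the lower bound in (ii), put $\alpha'=\alpha^{\min(1,\gamma/(p+1))}$. The matrix $A$ is $(\alpha',\pi\sqrt{d\tau})$-dense. Theorem~\ref{thm:low} applies with $\alpha'$ in place of $\alpha$ and with $\lambda\le(1+\mu)/\gamma$. The bound follows from \eqref{eq:lowA}.

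For the upper bounds, note that $l$ is of order $L$ in Theorem~\ref{thm:up}. Thus there is a constant $C_0\ge1$ such that both of its schemes have amplification at most $\alpha^{C_0k}$ whenever $k\le\alpha$. Running copies of a scheme side by side, and filling the last block with zero vectors, increases neither the error nor the amplification.

If $\mu<C_0$, the upper bound in (ii) follows from Proposition~\ref{prop:base}. Otherwise we use Theorem~\ref{thm:up}(ii) with $k=\lfloor\mu/C_0\rfloor$. Then $s=O(\log\mu)$, and the hypothesis on $K$ ensures that $K\ge ks^s$. The number of actions is at most $2K(4p+12ls^3/k)$, as required. For (iii) we use Theorem~\ref{thm:up}(i) with $k=\lfloor L^2\rfloor$. This takes at most $2K(4p+4l\sqrt{p/k})=O(K)$ actions.

For the corollary, let $v_i$ be the outputs of the given scheme and put $v_0=0$. With $K-1$ further actions we form the vectors $v_i-e^Av_{i-1}$. The result is a scheme for $\varphi_1$ with error at most $2\eps$ and amplification at most $5M$. Applying \eqref{eq:lowB} to it completes the proof.
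\end{proof}

\begin{remark}
Condition \eqref{eq:amp} keeps the effect of perturbations of size $\eps/M$ below $\eps$. So $\log(M/\eps)$ measures the working precision that this guarantee calls for. Let $\eps=\alpha^{-\gamma}$. By Theorem~\ref{thm:main}(ii) and $m\ge K$, the number of actions per vector times $\log(M/\eps)$ is at least of order $L^2/\log L$, for every scheme and every $K$. For the method in Proposition~\ref{prop:base}, this product is $O(L^2)$. By this combined measure, the method of \cite{CM} is within a factor $O(\log\log\alpha)$ of the optimum, with no restriction on $M$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For the discrete Laplacian, we determined the optimal number of exponential actions per vector in large blocks, at tolerance $\alpha^{-\gamma}$ and amplification $\alpha^\mu$, up to constants and powers of $\log\mu$. For stable schemes at the higher accuracy of Theorem~\ref{thm:main}(i), quadrature with modified squaring computes $\varphi_1$ with the optimal leading constant, for any number of vectors. Schemes with large amplification can reduce the cost to a constant per vector.

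The lower bounds are asymptotic, and our constants give no useful estimate at the mesh sizes tested in \cite{CM}. They apply to schemes of the form \eqref{eq:scheme}, with stability measured on the whole left half-plane. They do not cover diagonalization, linear solves, products by $A$ or by other Kronecker products, or coefficients that depend on the vectors.

Three questions remain open: (1) the leading constant for $p\ge2$, which we place between $1$ and $p$; (2) the correct power of $\log\mu$ in Theorem~\ref{thm:main}(ii); (3) the effect of allowing complex times, or of requiring stability only on the negative real axis.

\end{document}
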